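\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.32in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{framework}[theorem]{Framework}
\numberwithin{equation}{section}

\newcommand{\hot}{\mathbin{\hat\otimes}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\check{\mathcal{H}}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Qm}{\check Q_{\max}}
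\newcommand{\pjS}{\operatorname{pj}_{\check S}}
\newcommand{\pjP}{\operatorname{pj}_{\check\Pi}}
\newcommand{\eS}{\varepsilon_{\check S}}
\newcommand{\eA}{\varepsilon_{\check A}}

\title[A short convergence proof for robust mean-field $Q$-learning]
{A short convergence proof for Wasserstein robust $Q$-learning in mean-field control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we give a short, self-contained proof of the convergence theorem and the finite-time iteration bound of Lauri\`ere, Neufeld and Park for robust $Q$-learning in mean-field control. By H\"older's inequality, the log-moment generating functions of the entries of the error, shifted by a constant, satisfy the recursive inequality of the algorithm without noise. This gives one explicit estimate, from which both theorems follow for the synchronous and the asynchronous scheme at once. The estimate also removes the logarithm from the known convergence rate and lowers the dependence on the covering time.
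\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Mean-field control (MFC) describes a planner who steers a large population of cooperating agents. When the agents share a common noise, their distribution evolves randomly, and the planner faces a Markov decision process whose states are probability measures \cite{CLT,MP}. In the robust version of the problem \cite{LNP25}, the law of the common noise is only known to lie in a Wasserstein ball, and the planner maximizes the worst-case discounted reward.

Lauri\`ere, Neufeld and Park \cite{LNP} introduced a tabular $Q$-learning algorithm for this problem. They showed that its iterates $\check Q_t$ converge almost surely to the optimal $Q$-function up to an explicit discretization error, and they bounded the number of iterations needed for a given accuracy and confidence \cite[Theorems~2.15 and~2.17]{LNP}. The two results have separate proofs there. The first invokes the stochastic approximation theorem of \cite{JJS}. The second adapts the epoch method of \cite{EM} and passes through nine further lemmas.

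This article derives both results from a single estimate. Let $d$ be the number of entries of the table, $w$ the exponent of the learning rates, $\tau$ the covering time, $\Qm$ the a priori bound on the iterates, and $\check Q^*$ the fixed point of the discretized Bellman operator. We show that for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\|\check Q_T-\check Q^*\|\le \Qm\sqrt{\Big(\frac{\tau}{T}\Big)^{w}\log\frac{2d}{\delta}}
+4\Qm\exp\Big(-\frac{T^{1-w}}{3\tau}\Big).
\end{equation}

The idea is to follow, for each entry $x$, the log-moment generating function $\psi_t(x)$ of its error. An update with learning rate $\alpha$ takes a convex combination of the old entry and a noisy target, and $\xi\mapsto\log\EE[\ee^{\xi}]$ is convex. For a discount factor $\beta$ this leads to
\[
\psi_{t+1}(x)-c\le(1-\alpha)\big(\psi_t(x)-c\big)+\alpha\beta\max_{x'}\big(\psi_t(x')-c\big),
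\]
where the constant $c$ accounts for all of the noise. This inequality is deterministic, and it shows directly that the excess of $\psi_t$ over $c$ shrinks with every sweep of the table.

The external results that we use are Banach's fixed point theorem, linear programming duality, the inequalities of H\"older and Markov, and the lemmas of Hoeffding and Borel--Cantelli. Nothing from \cite{LNP25,LNP} is assumed. The conclusions are also stronger in three respects. First, the rate $\sqrt{T^{-w}\log T}$ of \cite[Corollary~2.19]{LNP} becomes $T^{-w/2}$. Second, the factor $\tau^{5+1/w}$ in the iteration bound becomes $\tau$. Finally, the range $w\in(\frac12,1)$ extends to $w\in(0,1)$.

\subsection{Related literature}
The algorithm, the statements and the constants $C_1,C_2,\Qm$ are due to \cite{LNP}. The quantization comes from \cite{CLT}. The dual formula for the worst-case expectation is a finite case of \cite{BDT,BM}, and it was used for $Q$-learning in \cite{NS}. Our Section~\ref{sec:disc} and Lemma~\ref{lem:noise} are condensed versions of estimates in \cite{LNP25,LNP}. Our contribution is the analysis of the stochastic error in Lemma~\ref{lem:key} and Proposition~\ref{pro:master}.

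For standard $Q$-learning and contractive stochastic approximation, several analyses already avoid the epochs of \cite{EM}. One line of work \cite{Wai,QW,Cha,Peng}, which includes the recent elementary treatment of Chandak \cite{Cha}, forms weighted sums of the noise, controls them at the intermediate times, and transfers this control to the iterates by a pathwise comparison. Another line \cite{CMSS,CMZ} replaces the squared maximum norm by a smooth Lyapunov function, a generalized Moreau envelope. Our argument needs no auxiliary noise process, no union bound over intermediate times and no smoothing. It does use that the order of the visits is fixed in advance, which is the case in \cite{LNP} but not for the Markovian trajectories of \cite{QW,Peng}.

The closest precedents are the recursive bounds on moment generating functions of Wainwright \cite[Lemma~2]{Wai}, for the averaged noise, and of Chen, Maguluri and Zubeldia \cite{CMZ}, for the Moreau envelope of the error. We apply such a recursion to the individual entries of the error, which lets each entry keep its own learning rate. We are not aware of an earlier use of this entrywise recursion. The bound on a maximum by a sum of exponentials is standard, and the sweep argument that solves the recursion is the classical one for asynchronous contractions \cite[Chapter~6]{BT}.

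\subsection{Outline of the article}
Section~\ref{sec:setting} recalls the model and the algorithm and states the main theorems. Section~\ref{sec:disc} bounds the discretization error. Section~\ref{sec:proof} proves \eqref{eq:master} and deduces the theorems.

\section{Robust $Q$-learning for mean-field control}\label{sec:setting}

\subsection{Optimal $Q$-function}
The state space $S$, the action space $A$, and the spaces $E$ and $E^0$ of idiosyncratic and common noise are nonempty finite subsets of Euclidean spaces. We write $\overline S$, $\overline{S\times A}$, etc.\ for the corresponding sets of probability measures, $W_q$ for the $q$-Wasserstein distance, and $\|\cdot\|$ for the supremum norm. The product $S\times A$ carries the metric $|s-s'|+|a-a'|$.\footnote{If Assumption~\ref{as:MFC} holds with $W_1$ defined from the Euclidean metric on $S\times A$, then it holds for this larger metric. Both conventions are therefore covered.}

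The model consists of a transition function $\rF:S\times A\times\overline{S\times A}\times E\times E^0\to S$, a reward $r:S\times A\times\overline{S\times A}\to\RR$, a discount factor $\beta\in[0,1)$, the law $p_\varepsilon$ of the idiosyncratic noise, a reference law $\widehat p$ for the common noise, a radius $m\ge0$ and an order $q\in\mathbb N$. The worst-case expectation of $f:E^0\to\RR$ is
\[
\cE[f]:=\inf\Big\{\int f\,dp\;:\;p\in\overline{E^0},\ W_q(p,\widehat p)\le m\Big\}.
\]
It satisfies
\begin{equation}\label{eq:nonexp}
\cE[0]=0\qquad\text{and}\qquad|\cE[f]-\cE[g]|\le\|f-g\|.
\end{equation}

\begin{assumption}\label{as:MFC}
There are $C_{\rF},C_r>0$ such that, for all values of the arguments and with $D:=|s-s'|+|a-a'|+W_1(\Lambda,\Lambda')$,
\begin{itemize}
\item[(i)] $\int_E|\rF(s,a,\Lambda,e,y)-\rF(s',a',\Lambda',e,y')|\,p_\varepsilon(de)\le C_{\rF}(D+|y-y'|)$;
\item[(ii)] $|r(s,a,\Lambda)-r(s',a',\Lambda')|\le C_rD$.
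\end{itemize}
\end{assumption}

In particular, $C_{r,\infty}:=\|r\|$ is finite.

\begin{definition}\label{dfn:lift}
For $\Lambda\in\overline{S\times A}$ and $y\in E^0$, let $\overline r(\Lambda):=\int r(s,a,\Lambda)\,\Lambda(ds,da)$, and let $\overline{\rF}(\Lambda,y)\in\overline S$ be the law of $\rF(s,a,\Lambda,e,y)$ when $(s,a,e)$ has law $\Lambda\otimes p_\varepsilon$. Let $\Pi$ be the set of kernels $\pi:S\to\overline A$, with the metric $d_\Pi(\pi,\pi'):=\max_{s}W_1(\pi(\cdot|s),\pi'(\cdot|s))$. For $\mu\in\overline S$ we put $(\mu\hot\pi)(ds,da):=\pi(da|s)\mu(ds)$.
\end{definition}

For a bounded function $v:\overline S\to\RR$, set
\[
G_v(\Lambda):=\overline r(\Lambda)+\beta\,\cE\big[v(\overline{\rF}(\Lambda,\cdot))\big],
\qquad
\cT v(\mu):=\sup_{\pi\in\Pi}G_v(\mu\hot\pi).
\]
By \eqref{eq:nonexp}, the Bellman--Isaacs operator $\cT$ is a $\beta$-contraction, so it has a unique bounded fixed point $v^*$. The optimal $Q$-function is
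\[
Q^*(\mu,\pi):=G_{v^*}(\mu\hot\pi),\qquad\text{so that}\qquad v^*(\mu)=\sup_{\pi\in\Pi}Q^*(\mu,\pi).
\]

\subsection{$Q$-learning algorithm}
The algorithm combines a finite grid with a dual formula for $\cE$.

\begin{definition}\label{dfn:grid}
Let $\check S\subseteq\overline S$ be a finite $\eS$-net and $\check A\subseteq\overline A$ a finite $\eA$-net for $W_1$, and let $\check\Pi$ be the set of kernels with values in $\check A$. Fix nearest-point maps $\pjS:\overline S\to\check S$ and $\pjP:\Pi\to\check\Pi$. The table is indexed by
\[
X:=\check S\times\check\Pi,\qquad d:=|X|=|\check S||\check A|^{|S|}.
\]
For $x=(\check\mu,\check\pi)\in X$ and $Q:X\to\RR$, we write $\Lambda_x:=\check\mu\hot\check\pi$ and
\[
J_{Q,x}(y):=\max_{\check\pi'\in\check\Pi}Q\big(\pjS(\overline{\rF}(\Lambda_x,y)),\check\pi'\big),\qquad y\in E^0.
\]
\end{definition}

Since a kernel can be rounded state by state, all $\mu\in\overline S$ and $\pi\in\Pi$ satisfy
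\begin{equation}\label{eq:net}
W_1(\mu,\pjS(\mu))\le\eS,\qquad d_\Pi(\pi,\pjP(\pi))\le\eA.
\end{equation}

For $f:E^0\to\RR$ and $\lambda\ge0$, let $f_\lambda(y):=\min_{z\in E^0}\{f(z)+\lambda|y-z|^q\}$. This function is denoted by $-(-f)^\lambda$ in \cite{LNP}. Since $\min f\le f_\lambda\le f$, we have $\|f_\lambda\|\le\|f\|$.

\begin{lemma}\label{lem:dual}
For every $f:E^0\to\RR$, the following maximum is attained and
\begin{equation}\label{eq:dual}
\cE[f]=\max_{\lambda\ge0}\Big\{\int f_\lambda\,d\widehat p-m^q\lambda\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The number $\cE[f]$ is the minimum of $\sum_{y,z}\gamma(y,z)f(z)$ over all $\gamma\ge0$ with $\sum_z\gamma(y,z)=\widehat p(y)$ for every $y$ and $\sum_{y,z}\gamma(y,z)|y-z|^q\le m^q$. This linear program is feasible and bounded. By strong duality, its dual has an optimal solution and the same value. The dual maximizes $\int u\,d\widehat p-m^q\lambda$ subject to $\lambda\ge0$ and $u(y)\le f(z)+\lambda|y-z|^q$ for all $y,z$. For fixed $\lambda$, the choice $u=f_\lambda$ is optimal.
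\end{proof}

\begin{framework}\label{frame}
Let $(\varepsilon^0_{t,x})_{t\ge1,x\in X}$ be independent random variables with law $\widehat p$ under a probability measure $\PP$. Let $\cF_t$ be generated by those with time index at most $t$, with $\cF_0$ trivial. Fix $w\in(0,1)$.
\begin{itemize}
\item[(i)] (Visits) In the \emph{synchronous} scheme, every $x\in X$ is visited at every time $t\ge0$. In the \emph{asynchronous} scheme, a fixed dataset $(x_t)_{t\ge0}\subseteq X$ is given,\footnote{If the dataset is random and independent of the noise, one conditions on it.} and only $x_t$ is visited at time $t$.
\item[(ii)] (Learning rates) Let $N_t(x)$ count the visits to $x$ at times $0,\dots,t-1$. Put $\alpha_t(x):=(N_t(x)+1)^{-w}$ if $x$ is visited at time $t$, and $\alpha_t(x):=0$ otherwise.
\item[(iii)] (Update) Starting from a constant table $\check Q_0$, let
\begin{equation}\label{eq:update}
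\check Q_{t+1}(x):=(1-\alpha_t(x))\check Q_t(x)
+\alpha_t(x)\Big(\overline r(\Lambda_x)+\beta\big[g_{t,x}(\varepsilon^0_{t+1,x})-m^q\lambda^*_{t,x}\big]\Big),
\end{equation}
where $\lambda^*_{t,x}$ is any $\cF_t$-measurable maximizer in \eqref{eq:dual} for $f=J_{\check Q_t,x}$, and $g_{t,x}:=f_{\lambda^*_{t,x}}$.
\end{itemize}
\end{framework}

For $w\in(\frac12,1)$ this is \cite[Framework~2.9]{LNP}.

\subsection{Main theorems}
The remaining hypotheses are those of \cite[Assumption~2.12]{LNP}.

\begin{assumption}\label{as:Q}
\leavevmode
\begin{itemize}
\item[(i)] $\beta<\frac13\wedge(2C_{\rF})^{-1}$ and $\|\check Q_0\|\le\Qm:=C_{r,\infty}/(1-3\beta)$.
\item[(ii)] There is $\tau\in\mathbb N$ such that every $x\in X$ is visited during any $\tau$ consecutive times.
\end{itemize}
\end{assumption}

In the synchronous scheme, (ii) holds automatically with $\tau=1$. In the asynchronous scheme, $\tau$ is the covering time $T_{\mathrm{cov}}$ of \cite{LNP}. All statements below apply to both schemes.

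Let $\kappa:=\max_{a,a'}|a-a'|/\min_{s\ne s'}|s-s'|$, with $\kappa:=0$ if $|S|=1$, and define
\[
L^*:=\frac{2C_r}{1-2\beta C_{\rF}},\qquad
C_1:=(1+\kappa)L^*+\frac{\beta L^*}{1-\beta},\qquad
C_2:=\frac{L^*}{1-\beta}.
\]
Because $2(C_r+\beta L^*C_{\rF})=L^*$, these are exactly the constants of \cite[Theorem~2.15]{LNP}. We denote the error after $T$ iterations by
\[
\operatorname{Err}_T(\mu,\pi):=\big|\check Q_T(\pjS(\mu),\pjP(\pi))-Q^*(\mu,\pi)\big|,\qquad(\mu,\pi)\in\overline S\times\Pi.
\]

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:MFC} and~\ref{as:Q} hold. Then, almost surely, for all $(\mu,\pi)\in\overline S\times\Pi$ the following limit exists and satisfies
\[
\lim_{T\to\infty}\operatorname{Err}_T(\mu,\pi)\le C_1\eS+C_2\eA.
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:MFC} and~\ref{as:Q} hold. For $\varepsilon>0$ and $\delta\in(0,1)$, let $T^*$ be the smallest positive integer with
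\begin{equation}\label{eq:Tstar}
T^*\ge\tau\bigg[\frac{4\Qm^2}{\varepsilon^2}\log\frac{2d}{\delta}\bigg]^{\frac1w}
+\bigg[3\tau\log\Big(1\vee\frac{8\Qm}{\varepsilon}\Big)\bigg]^{\frac1{1-w}}.
\end{equation}
Then, for every $T\ge T^*$,
\[
\PP\big(\|\operatorname{Err}_T\|\le C_1\eS+C_2\eA+\varepsilon\big)\ge1-\delta.
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:rate} contains \cite[Theorem~2.17]{LNP}. With $K:=\Qm/\varepsilon$ and $d':=|\check S||\check A|^{|\check S|}$, the order stated there for small $\varepsilon$ is
\[
B:=\big[\tau^{1+5w}K^2M\big]^{\frac1w}+[\tau\log K]^{\frac1{1-w}},\qquad
M:=\max\Big\{\log(\tau K),\,\log\Big(\frac{\tau d'}{\delta}\log K\Big)\Big\}.
\]
If $K\ge\ee$ and $d\le d'$, then $\log(2d/\delta)\le2M$ and $\log(8K)\le4\log K$. Hence
\[
T^*\le\big(1+8^{1/w}+12^{1/(1-w)}\big)B.
\]
In \cite{LNP}, the number $d'$ stands for the size of the table, so its exponent $|\check S|$ appears to be a misprint for $|S|$; compare \cite[Remark~2.6]{LNP}. The order as printed follows as well. Indeed, $d\le d'$ whenever $|\check S|\ge|S|$. For coarser grids we still have $d\le(d')^{|S|}$, which costs only the model constant $|S|^{1/w}$.
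\end{remark}

\begin{cor}\label{cor:rate}
Let Assumptions~\ref{as:MFC} and~\ref{as:Q} hold. Then, as $T\to\infty$,
\[
\|\operatorname{Err}_T\|\le C_1\eS+C_2\eA+O_{\PP}(T^{-w/2}).
\]
\end{cor}

Assumptions~\ref{as:MFC} and~\ref{as:Q} are in force for the rest of the article.

\section{From the optimal to the discretized $Q$-function}\label{sec:disc}

For $Q:X\to\RR$, define
\[
\cH Q(x):=\overline r(\Lambda_x)+\beta\,\cE[J_{Q,x}],\qquad x\in X.
\]
By \eqref{eq:nonexp}, the operator $\cH$ is a $\beta$-contraction and $\|\cH Q\|\le C_{r,\infty}+\beta\|Q\|$. Its unique fixed point $\check Q^*$ therefore satisfies $\|\check Q^*\|\le C_{r,\infty}/(1-\beta)\le\Qm$. To compare $\check Q^*$ with $Q^*$, we first record the regularity of the latter.

\begin{lemma}\label{lem:lip}
The function $v^*$ is $L^*$-Lipschitz for $W_1$, and for all $(\mu,\pi),(\mu',\pi')\in\overline S\times\Pi$,
\begin{equation}\label{eq:lip}
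|Q^*(\mu,\pi)-Q^*(\mu',\pi')|\le L^*\big((1+\kappa)W_1(\mu,\mu')+d_\Pi(\pi,\pi')\big).
\end{equation}
\end{lemma}

\begin{proof}
Integrating Assumption~\ref{as:MFC} against an optimal coupling of $\Lambda$ and $\Lambda'$ gives
\[
|\overline r(\Lambda)-\overline r(\Lambda')|\le2C_rW_1(\Lambda,\Lambda'),\qquad
W_1\big(\overline{\rF}(\Lambda,y),\overline{\rF}(\Lambda',y)\big)\le2C_{\rF}W_1(\Lambda,\Lambda').
\]
Let $v$ be $L^*$-Lipschitz. By \eqref{eq:nonexp}, $G_v$ is then Lipschitz with constant $2C_r+2\beta L^*C_{\rF}=L^*$.

Let $(s,s')$ be an optimal coupling of $\mu$ and $\mu'$, and, given $(s,s')$, draw $a$ from $\pi(\cdot|s)$. The law of $(s',a)$ has the form $\mu'\hot\tilde\pi$ with $\tilde\pi\in\Pi$, and it lies within distance $W_1(\mu,\mu')$ of $\mu\hot\pi$. Hence $G_v(\mu\hot\pi)\le\cT v(\mu')+L^*W_1(\mu,\mu')$ for every $\pi$, so $\cT v$ is $L^*$-Lipschitz. It follows that $v^*=\lim_n\cT^n0$ is $L^*$-Lipschitz, and so is $G_{v^*}$.

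For \eqref{eq:lip}, given the same pair $(s,s')$, draw $(a,a')$ from an optimal coupling of $\pi(\cdot|s)$ and $\pi'(\cdot|s')$. The conditional mean of $|a-a'|$ is at most $d_\Pi(\pi,\pi')$ if $s=s'$, and at most $\kappa|s-s'|$ otherwise. Thus $W_1(\mu\hot\pi,\mu'\hot\pi')\le(1+\kappa)W_1(\mu,\mu')+d_\Pi(\pi,\pi')$, and \eqref{eq:lip} follows from the Lipschitz bound for $G_{v^*}$.
\end{proof}

\begin{lemma}\label{lem:disc}
For every $T\ge0$, we have $\|\operatorname{Err}_T\|\le\|\check Q_T-\check Q^*\|+C_1\eS+C_2\eA$.
\end{lemma}

\begin{proof}
Let $R$ be the restriction of $Q^*$ to $X$. For $\nu\in\overline S$ and $\check\nu:=\pjS(\nu)$, Lemma~\ref{lem:lip} and \eqref{eq:net} give
\[
|v^*(\nu)-v^*(\check\nu)|\le L^*\eS,\qquad
0\le v^*(\check\nu)-\max_{\check\pi\in\check\Pi}R(\check\nu,\check\pi)\le L^*\eA.
\]
Taking $\nu=\overline{\rF}(\Lambda_x,y)$ and using \eqref{eq:nonexp}, we get $\|\cH R-R\|\le\beta L^*(\eS+\eA)$. Since $\|\check Q^*-R\|\le\beta\|\check Q^*-R\|+\|\cH R-R\|$, this yields
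\[
\|\check Q^*-R\|\le\frac{\beta L^*}{1-\beta}(\eS+\eA).
\]
Moreover, $|R(\pjS(\mu),\pjP(\pi))-Q^*(\mu,\pi)|\le L^*((1+\kappa)\eS+\eA)$ by \eqref{eq:lip}. The last two bounds add up to $C_1\eS+C_2\eA$, and the triangle inequality concludes the proof.
\end{proof}

\section{Proofs for convergence of the algorithm}\label{sec:proof}

It remains to estimate $\Delta_t:=\check Q_t-\check Q^*$. We prove two lemmas, deduce \eqref{eq:master}, and then read off the main theorems. By Lemma~\ref{lem:dual} and the choice of $\lambda^*_{t,x}$, the update \eqref{eq:update} can be written as
\begin{equation}\label{eq:SA}
\check Q_{t+1}(x)=(1-\alpha_t(x))\check Q_t(x)+\alpha_t(x)\big(\cH\check Q_t(x)+Z_{t+1}(x)\big),
\end{equation}
where
\[
Z_{t+1}(x):=\beta\Big(g_{t,x}(\varepsilon^0_{t+1,x})-\int g_{t,x}\,d\widehat p\Big).
\]
The term $m^q\lambda^*_{t,x}$ has cancelled, so we need no bound on the dual optimizer, and the case $m=0$ is included.

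\begin{lemma}\label{lem:noise}
Let $\sigma:=\beta\Qm$. For all $t\ge0$, $x\in X$ and $\theta\in\RR$,
\[
\|\check Q_t\|\le\Qm\qquad\text{and}\qquad
\EE\big[\ee^{\theta Z_{t+1}(x)}\,\big|\,\cF_t\big]\le\ee^{\theta^2\sigma^2/2}.
\]
\end{lemma}

\begin{proof}
If $\|\check Q_t\|\le\Qm$, then $\|g_{t,x}\|\le\|J_{\check Q_t,x}\|\le\Qm$, and so
\[
|\cH\check Q_t(x)+Z_{t+1}(x)|\le C_{r,\infty}+3\beta\Qm=\Qm.
\]
The first claim now follows from \eqref{eq:SA} by induction. Hoeffding's lemma \cite{Hoe} states that a centered random variable $\xi$ with values in an interval of length $2\sigma$ satisfies $\EE[\ee^{\theta\xi}]\le\ee^{\theta^2\sigma^2/2}$. It applies to $Z_{t+1}(x)$ conditionally on $\cF_t$, because $g_{t,x}$ is $\cF_t$-measurable, $\beta\|g_{t,x}\|\le\sigma$, and $\varepsilon^0_{t+1,x}$ is independent of $\cF_t$ with law $\widehat p$.
\end{proof}

In particular, $\|\Delta_t\|\le2\Qm$. For a fixed $\theta>0$, define the deterministic quantities
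\[
\psi_t(x):=\max_{\pm}\,\log\EE\big[\ee^{\pm\theta\Delta_t(x)}\big],\qquad
\Psi_t:=\max_{x\in X}\psi_t(x).
\]
Bounding the largest of the $2d$ variables $\ee^{\pm\theta\Delta_t(x)}$ by their sum gives
\begin{equation}\label{eq:max}
\log\EE\big[\ee^{\theta\|\Delta_t\|}\big]\le\Psi_t+\log(2d).
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lem:key}
For all $t\ge0$ and $x\in X$, with $\alpha:=\alpha_t(x)$,
\[
\psi_{t+1}(x)\le(1-\alpha)\psi_t(x)+\alpha\beta\big(\Psi_t+\log(2d)\big)+\tfrac12\alpha^2\theta^2\sigma^2.
\]
\end{lemma}

\begin{proof}
Subtract $\check Q^*=\cH\check Q^*$ from \eqref{eq:SA}. Since $\cH$ is a $\beta$-contraction, for either sign
\[
\pm\Delta_{t+1}(x)\le\pm(1-\alpha)\Delta_t(x)+\alpha\beta\|\Delta_t\|\pm\alpha Z_{t+1}(x).
\]
Recall that $\alpha\in[0,1]$ is deterministic. We obtain
\begin{align*}
\EE\big[\ee^{\pm\theta\Delta_{t+1}(x)}\big]
&\le\ee^{\alpha^2\theta^2\sigma^2/2}\;\EE\Big[\big(\ee^{\pm\theta\Delta_t(x)}\big)^{1-\alpha}\big(\ee^{\theta\|\Delta_t\|}\big)^{\alpha\beta}\Big]\\
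&\le\ee^{\alpha^2\theta^2\sigma^2/2}\;\EE\big[\ee^{\pm\theta\Delta_t(x)}\big]^{1-\alpha}\;\EE\big[\ee^{\theta\|\Delta_t\|}\big]^{\alpha\beta}.
\end{align*}
The first inequality follows by conditioning on $\cF_t$ and using Lemma~\ref{lem:noise}. The second is H\"older's inequality, which applies because $(1-\alpha)+\alpha\beta\le1$. Now take logarithms and use \eqref{eq:max}.
\end{proof}

\begin{proposition}\label{pro:master}
For all $T\ge1$ and $\delta\in(0,1)$, the bound \eqref{eq:master} holds with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We may assume $\Qm>0$, since otherwise $\Delta_T=0$. We consider the last $n:=\lfloor T/(2\tau)\rfloor$ blocks of $\tau$ steps before time $T$. They start at $t_0:=T-n\tau\ge T/2$. Let $\rho:=(\tau/T)^w$. For $t_0\le t<T$ we have $\lfloor t/\tau\rfloor\le N_t(x)\le t$, hence $T/(2\tau)\le N_t(x)+1\le T$. Thus
\begin{equation}\label{eq:alpha}
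T^{-w}\le\alpha_t(x)\le2\rho\qquad\text{if $x$ is visited at time $t$.}
\end{equation}
Define
\[
c:=\frac{\beta\log(2d)+\rho\theta^2\sigma^2}{1-\beta},\qquad u_t(x):=\max\{\psi_t(x)-c,\,0\}.
\]
By \eqref{eq:alpha} we have $\frac12\alpha_t(x)^2\le\rho\,\alpha_t(x)$, so Lemma~\ref{lem:key} gives
\[
u_{t+1}(x)\le(1-\alpha_t(x))u_t(x)+\alpha_t(x)\beta\|u_t\|,\qquad t_0\le t<T.
\]
Therefore $\|u_t\|$ is nonincreasing on $\{t_0,\dots,T\}$, and $u_t(x)$ does not increase between visits to $x$. If $t_0\le t\le T-\tau$ and $j$ is the last visit to $x$ in $\{t,\dots,t+\tau-1\}$, then
\[
u_{t+\tau}(x)\le u_{j+1}(x)\le\big(1-(1-\beta)\alpha_j(x)\big)\|u_j\|\le\big(1-\tfrac23T^{-w}\big)\|u_t\|.
\]
We apply this to each of the $n$ blocks. Since $\|u_{t_0}\|\le2\theta\Qm$, $n\ge T/(2\tau)-1$ and $2\ee^{2/3}\le4$,
\[
\|u_T\|\le2\theta\Qm\exp\big(-\tfrac23nT^{-w}\big)\le\theta b,\qquad
b:=4\Qm\exp\Big(-\frac{T^{1-w}}{3\tau}\Big).
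\]
Hence $\Psi_T\le c+\theta b$. By \eqref{eq:max} and $\beta\le\frac13$,
\[
\log\EE\big[\ee^{\theta(\|\Delta_T\|-b)}\big]\le c+\log(2d)
=\frac{\log(2d)+\rho\theta^2\sigma^2}{1-\beta}
\le\tfrac32\log(2d)+\tfrac16\rho\theta^2\Qm^2.
\]
Finally, let $\ell:=\log(2d/\delta)$ and choose $\theta:=3\sqrt{\ell/\rho}\,/\Qm$. Markov's inequality yields
\[
\PP\big(\|\Delta_T\|>b+\Qm\sqrt{\rho\ell}\,\big)
\le\exp\big(\tfrac32\log(2d)+\tfrac32\ell-3\ell\big)=\delta^{3/2}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
Apply Proposition~\ref{pro:master} with $\delta=T^{-2}$ for $T\ge2$. The failure probabilities are summable, and the right-hand side of \eqref{eq:master} tends to zero. By the Borel--Cantelli lemma, $\check Q_T\to\check Q^*$ almost surely. On this event, $\operatorname{Err}_T(\mu,\pi)$ converges for every $(\mu,\pi)$, and Lemma~\ref{lem:disc} bounds the limit by $C_1\eS+C_2\eA$.\qed

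\subsection{Proof of Theorem~\ref{thm:rate}}
Let $T\ge T^*$. Since $T$ is at least the first summand in \eqref{eq:Tstar}, the first term in \eqref{eq:master} is at most $\varepsilon/2$. Since $T$ is at least the second summand, the second term is also at most $\varepsilon/2$. The claim follows from Proposition~\ref{pro:master} and Lemma~\ref{lem:disc}.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
For each fixed $\delta$, the right-hand side of \eqref{eq:master} is $O(T^{-w/2})$. Thus $T^{w/2}\|\Delta_T\|$ is bounded in probability, and Lemma~\ref{lem:disc} gives the claim.\qed

\end{document}
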